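# COMPARISON OF THE RECURSIVE AND THE NONRECURSIVE KERNEL REGRESSION ESTIMATES WITHOUT MIXING CONDITIONS

Claude

*Autonomous unpublished manuscript*

> Let $\{(X_i,Y_i)\}$ be strictly stationary, with $Y_i$ bounded and $X_i$ having a bounded density on $\mathbb R^d$. The Nadaraya–Watson estimate and its recursive counterpart are compared at a fixed point, with the same kernel and bandwidths $b_n=n^{-\theta}$, and with no mixing assumption. At a continuity point, the numerator and denominator of one estimate are weakly consistent if and only if those of the other are. Suppose also that the bivariate densities of the $X_i$'s are bounded. Then a regularly varying bound $\varepsilon_n\ge(nb_n^d)^{-1}$, of negative index, for the standard deviation of either numerator yields a bound for the other. The latter is of order $\varepsilon_n^{r/(r+1)}$ for kernels of smoothness $r$, and $\varepsilon_n\log(1/\varepsilon_n)$ for the Gaussian kernel. For the kernels proportional to $(1-\|u\|^2)_+^{r-1}$ and the Gaussian kernel, and for $\varepsilon_n\ge(nb_n^d)^{-1/2}$, these orders are attained in both directions by ergodic processes. For the same kernels, there are $\alpha$-mixing processes for which the Nadaraya–Watson estimate is asymptotically normal as under independence, while the recursive estimate converges arbitrarily slowly along a subsequence.

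*AMS subject classifications.* Primary 62G08, 62M09; secondary 60G10, 40E05.

*Key words and phrases.* Recursive kernel regression estimate, stationarity, rates of convergence, Tauberian theorem, strong mixing.

## 1. Introduction and statement of the problem

Let $\{(X_i,Y_i)\}$ be a strictly stationary sequence with values in $\mathbb R^d\times\mathbb R$, and let $f$ be the probability density function (p.d.f.) of $X_1$. Suppose that $m(x)=\mathscr E(Y_1|X_1=x)$ is to be estimated at a fixed point $x$, and set $w=mf$. Choose a p.d.f. $K$ and a number $0<\theta<1/d$. For real $t>0$, write

$$b_t=t^{-\theta},\qquad N_t=tb_t^d,\qquad K_t(u)=b_t^{-d}K\big((x-u)/b_t\big).$$

The estimate of Nadaraya (1964) and Watson (1964) is $m_n=w_n/f_n$, where

$$f_n=\frac1n\sum_{i=1}^nK_n(X_i),\qquad w_n=\frac1n\sum_{i=1}^nY_iK_n(X_i).\tag{1.1}$$

Its recursive counterpart [Wolverton and Wagner (1969), Ahmad and Lin (1976)] is $\hat m_n=\hat w_n/\hat f_n$, where

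$$\hat f_n=\frac1n\sum_{i=1}^nK_i(X_i),\qquad \hat w_n=\frac1n\sum_{i=1}^nY_iK_i(X_i).\tag{1.2}$$

Under dependence, the two estimates have been studied separately. Asymptotic normality under $\alpha$-mixing was obtained for $m_n$ by Robinson (1983), for $\hat f_n$ by Masry (1986) and for $\hat m_n$ by Roussas and Tran (1992); see also Amiri (2012). In these papers, as in the independent case [Hall and Patil (1994), Mokkadem, Pelletier and Slaoui (2009)], recursion changes only a constant. Remark 2.2 of Roussas and Tran (1992) points out that it reduces the asymptotic variance, here by the factor $(1+\theta d)^{-1}$. Their Remark 3.1 records a referee's suggestion that their conditions may conceal a very weak kind of dependence.

Taken together, the two remarks raise a question. *Is the agreement between $m_n$ and $\hat m_n$ due to the mixing conditions, or must the two estimates behave alike for every stationary process?* Without mixing, kernel estimates may converge slowly [Csörgő and Mielniczuk (1995)] or not at all [Györfi and Lugosi (1992)]. The issue is whether one of the two can fail while the other succeeds. We know of no earlier comparison in this generality.

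For bounded responses, the answer has three parts.

1. Weak consistency of the pair (1.1) is equivalent to that of the pair (1.2).
2. If the bivariate densities are bounded, mean square rates pass from either estimate to the other, with a loss that depends on the smoothness of the kernel. The loss is determined exactly for the usual radial kernels.
3. For these kernels, asymptotic normality of $m_n$ implies no rate at all for $\hat m_n$, even under $\alpha$-mixing.

The cause of the loss is a resonance. The edge of the recursive window moves as the data arrive. A fluctuation of the responses which travels with this edge accumulates in $\hat w_n$, although it cancels in $w_n$.

The proofs use Wiener's Tauberian theory [Rudin (1962)] and smoothing arguments of Jackson–Bernstein type [DeVore and Lorentz (1993)]. The exponent $1/2$ found for the uniform kernel parallels the classical bound for the discrepancy of planar convex sets in terms of that of rectangles [Kuipers and Niederreiter (1974), Chapter 2]. The last example uses rare coboundaries, a familiar device for separating limit theorems; see Giraudo and Volný (2014).

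Section 2 contains the assumptions and Theorems 2.1–2.4, which are proved in Sections 3–6. Three auxiliary results are established in the Appendix. Limits are taken as $n\to\infty$, and $c$, $C$ denote positive constants which may change from line to line. We write $\|\cdot\|_p$ for the $L^p$ norm of a function or a random variable, and $\mathscr Fg(\tau)=\int e^{-\mathrm i\tau y}g(y)\,dy$.

## 2. Assumptions and statement of main results

The process is taken to be indexed by all integers. For real $y$, set $K^y(u)=e^{\theta dy}K(e^{\theta y}u)$. Replacing $t$ by $te^y$ in $K_t$ then amounts to replacing $K$ by $K^y$.

**ASSUMPTION A.1.**

(i) The sequence $\{(X_i,Y_i)\}$ is strictly stationary, and $|Y_1|\le C$.

(ii) The p.d.f. $f$ is bounded, and $f$ and $w$ are continuous at $x$.

(iii) $K$ is a bounded p.d.f.

**ASSUMPTION A.2.** For all sufficiently large $j$, $(X_0,X_j)$ has a p.d.f. bounded by a constant independent of $j$.

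**ASSUMPTION A.3.** One of the following holds.

(a) $K$ has smoothness $r$, where $r\ge1$ is an integer. That is, for $|y|\le1$,
$$\Big\|\sum_{j=0}^r(-1)^j\binom rjK^{jy}\Big\|_1\le C|y|^r.$$

(b) $K$ is the standard Gaussian p.d.f.

Set $\kappa(\varepsilon)=\varepsilon^{-1/(r+1)}$ in case (a) and $\kappa(\varepsilon)=\log(1/\varepsilon)$ in case (b). In both cases let

$$\Psi(\varepsilon)=\varepsilon\,\kappa(\varepsilon).$$

**REMARK 2.1.** The *beta kernel* proportional to $(1-\|u\|^2)^{r-1}I_{(\|u\|\le1)}$ has smoothness $r$. Indeed, in the variable $\log\|u\|$ dilation becomes translation, and the $(r-1)$th derivative of the transformed kernel has bounded variation. The values $r=1,2,3$ give the uniform, Epanechnikov and biweight kernels.

**THEOREM 2.1.** *Under Assumption* A.1, *$(f_n,w_n)\to(f(x),w(x))$ in probability if and only if $(\hat f_n,\hat w_n)\to(f(x),w(x))$ in probability.*

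Let $\sigma_n$ and $\hat\sigma_n$ be the standard deviations of $w_n$ and $\hat w_n$.

**THEOREM 2.2.** *Suppose that Assumptions* A.1–A.3 *hold. Let $\{\varepsilon_n\}$ be regularly varying with negative index, and let $\varepsilon_n\ge c/N_n$.*

(i) *If $\sigma_n=O(\varepsilon_n)$, then $\hat\sigma_n=O(\Psi(\varepsilon_n))$.*

(ii) *If $\hat\sigma_n=O(\varepsilon_n)$, then $\sigma_n=O(\Psi(\varepsilon_n))$.*

(iii) *Suppose that $w_n$, computed with bandwidth $b$, has variance at most $C/(nb^d)$ for all $n$ and all $0<b\le b_n$. Then $\hat\sigma_n=O(N_n^{-r/(2r+1)})$ in case* (a), *and $\hat\sigma_n=O((N_n^{-1}\log N_n)^{1/2})$ in case* (b).

Taking $Y_i=1$ covers the denominators. Thus, if $f(x)>0$ and both $f_n$ and $w_n$ have standard deviation $O(\varepsilon_n)$, then $\hat m_n-\mathscr E\hat w_n/\mathscr E\hat f_n=O_P(\Psi(\varepsilon_n))$. The same holds with the two estimates interchanged.

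For the examples, fix a smooth, compactly supported p.d.f. $f$ which equals a constant $f_0>0$ on the ball $B=\{u:\|u-x\|\le1\}$. Call a strictly stationary process *admissible* if:

- the $X_i$'s are independent with p.d.f. $f$;
- $Y_1$ is uniform on $[-1,1]$ and independent of $X_1$, so that $m=0$;
- for $i\ne j$, the joint p.d.f. of $(X_i,Y_i)$ and $(X_j,Y_j)$ lies between $1/4$ and $9/4$ times the product of their p.d.f.'s.

Such a process satisfies Assumptions A.1 and A.2 of Roussas and Tran (1992), except possibly for mixing. If the pairs are independent, then, with $s^2=\int K^2/(3f_0)$,

$$N_n^{1/2}m_n\to_dN(0,s^2),\tag{2.1}$$

$$N_n^{1/2}\hat m_n\to_dN\big(0,s^2/(1+\theta d)\big).\tag{2.2}$$

**THEOREM 2.3.** *Let $K$ be the beta kernel of smoothness $r$ or the Gaussian kernel. Let $\{\varepsilon_n\}$ be regularly varying with index in $(-1,0)$.*

(i) *There is an ergodic admissible process for which*
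$$\sigma_n=O(\varepsilon_n+N_n^{-1/2}),\qquad\liminf\hat\sigma_n/\Psi(\varepsilon_n)>0.$$
*If $\varepsilon_n=o(N_n^{-1/2})$ and $N_n^{-1/2}=o(\Psi(\varepsilon_n))$, then* (2.1) *holds for this process, while $N_n^{1/2}|\hat m_n|\to\infty$ in probability.*

(ii) *There is an ergodic admissible process for which the same is true with $(\sigma_n,m_n)$ and $(\hat\sigma_n,\hat m_n)$ interchanged, and with* (2.2) *in place of* (2.1).

(iii) *There is an ergodic admissible process which satisfies the hypothesis of Theorem* 2.2(iii), *and for which $\hat\sigma_n$ is exactly of the order stated there.*

The sequence $\varepsilon_n=(N_n\log n)^{-1/2}$ meets the two additional conditions in part (i) for all these kernels.

**REMARK 2.2.** Theorem 2.2(i)–(ii) is therefore optimal for these kernels whenever $\varepsilon_n\ge cN_n^{-1/2}$. For faster rates, optimality is not claimed. When the nonrecursive estimate has the variance order of the independent case, the largest possible order of $\hat\sigma_n$ is as follows, with $N=N_n$.

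| Kernel | Hypothesis at $b=b_n$ | Hypothesis at all $b\le b_n$ |
|---|---|---|
| Uniform | $N^{-1/4}$ | $N^{-1/3}$ |
| Epanechnikov | $N^{-1/3}$ | $N^{-2/5}$ |
| Biweight | $N^{-3/8}$ | $N^{-3/7}$ |
| Gaussian | $N^{-1/2}\log N$ | $N^{-1/2}(\log N)^{1/2}$ |

The last theorem shows that the variance bound in Theorem 2.2(i) cannot be replaced by convergence in distribution.

**THEOREM 2.4.** *Let $K$ be a beta kernel or the Gaussian kernel, and let $0<\delta_n\to0$. There is an $\alpha$-mixing admissible process for which* (2.1) *holds and*
$$\limsup P\big(|\hat m_n-m(x)|>\delta_n\big)\ge1/2.$$

By Theorem 2.1, $\hat m_n$ is still consistent for this process.

**REMARK 2.3.** The loss in Theorem 2.2(i) comes from changing the bandwidth at every step. Suppose that the recursion uses $b_{2^j}$ for $2^j\le i<2^{j+1}$. At $n=2^J-1$, the sum $n\hat w_n$ consists of shifted copies of $2^jw_{2^j}$, $j<J$. At these sample sizes, $\sigma_n=O(\varepsilon_n)$ implies $\hat\sigma_n=O(\varepsilon_n)$, by the triangle inequality.

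## 3. Proof of Theorem 2.1

Here and below, set $H_i(t)=Y_iK_t(X_i)-\mathscr E[Y_iK_t(X_i)]$ and

$$S(\ell,t)=\sum_{i=1}^{\ell}H_i(t),\qquad S_n=S(n,n),\qquad\hat S_n=\sum_{i=1}^nH_i(i).$$

By dominated convergence, the means of both pairs tend to $(f(x),w(x))$. Since $f_n\ge0$, convergence of $f_n$ in probability to $f(x)$ implies convergence in $L^1$. Since $|w_n|\le Cf_n$, the sequence $w_n$ is then uniformly integrable. The same applies to the recursive pair. It therefore suffices to prove

$$\|S_n\|_1=o(n)\quad\Longleftrightarrow\quad\|\hat S_n\|_1=o(n),\tag{3.1}$$

and to apply this to the responses $Y_i$ and to the responses $1$.

Let $\omega(\delta)=\sup_{|y|\le\delta}\|K^y-K\|_1$, which tends to $0$ with $\delta$. By Assumption A.1,

$$\|H_i(t)\|_1\le C,\qquad\|H_i(te^y)-H_i(t)\|_1\le C\omega(|y|).\tag{3.2}$$

Hence, by stationarity, for $\ell=\lfloor\delta n\rfloor$,

$$\big|\,\|\hat S_{n+\ell}-\hat S_n\|_1-\|S(\ell,n)\|_1\big|\le C\ell\,\omega(\delta).\tag{3.3}$$

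### 3.1. *From the recursive to the nonrecursive estimate*

If $\|\hat S_n\|_1=o(n)$, then (3.3) gives $\|S(\ell,n)\|_1\le C\ell\omega(\delta)+o(n)$. Split $\{1,\dots,n\}$ into blocks of length $\ell$ and a shorter remainder. This yields $\limsup\|S_n\|_1/n\le C\omega(\delta)+C\delta$, and $\delta$ is arbitrary.

### 3.2. *From the nonrecursive to the recursive estimate*

Suppose that $\|S_n\|_1=o(n)$. For complex $g\in L^1(\mathbb R)$ and $1\le a\le2$, define the seminorm

$$p_a(g)=\limsup_n\Big\|\int g(z)H_{\lceil nz\rceil}(\lfloor an\rfloor)\,dz\Big\|_1.$$

By (3.2),

$$p_a(g)\le C\|g\|_1,\qquad|p_a(g)-p_1(g)|\le C\omega(\log a)\|g\|_1.\tag{3.4}$$

Translating $g$ by a multiple of $1/n$ leaves the distribution of the integral unchanged. Since translation is continuous in $L^1(\mathbb R)$, $p_a$ is translation invariant. Its null space is thus a closed translation invariant subspace. By hypothesis, this subspace contains the indicator of $(0,a]$, whose Fourier transform vanishes exactly on $Z_a=(2\pi/a)\mathbb Z\setminus\{0\}$.

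We use the following form of Wiener's theorem [Rudin (1962), Chapter 7]. A closed translation invariant subspace of $L^1(\mathbb R)$ containing $g_0$ also contains every $g\in L^1(\mathbb R)$ such that $\mathscr Fg$ has compact support on which $\mathscr Fg_0$ has no zero. Consequently,

$$p_a(g)=0\quad\text{if }\mathscr Fg\text{ has compact support disjoint from }Z_a.\tag{3.5}$$

Now let $\mathscr Fg$ be supported by $[-R,R]$, and put $\Lambda=Z_1\cap[-R,R]$. For $a>1$ close to $1$, the finite set $\Lambda$ is disjoint from $Z_a$. Let $v$ be an even Schwartz function such that $\mathscr Fv$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set

$$v_\gamma(z)=\gamma v(\gamma z)\sum_{\lambda\in\Lambda}e^{\mathrm i\lambda z}.$$

For small $\gamma>0$, (3.5) gives $p_1(g-g*v_\gamma)=0$ and $p_a(g*v_\gamma)=0$. Therefore, by (3.4),

$$p_1(g)\le p_1(g*v_\gamma)\le C\omega(\log a)\,|\Lambda|\,\|v\|_1\|g\|_1.$$

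Letting $a\downarrow1$ gives $p_1(g)=0$. Such functions $g$ are dense, so $p_1$ vanishes identically. In particular, $\|S(\lfloor\delta n\rfloor,n)\|_1=o(n)$ for every $\delta>0$.

Finally, sum (3.3) along a sequence $n_{j+1}=n_j+\lfloor\delta n_j\rfloor$ with $n_0\ge1/\delta$, and bound the last, incomplete step by (3.2). We obtain $\limsup\|\hat S_n\|_1/n\le C\omega(\delta)+C\delta$. This proves (3.1). □

## 4. Proof of Theorem 2.2

Let $I$ be a set of $\ell$ consecutive integers, and let $G_i$, $i\in I$, be functions on $\mathbb R^d$. Use Assumption A.2 for large lags and the Cauchy–Schwarz inequality for the others. This gives

$$\operatorname{var}\Big[\sum_{i\in I}Y_iG_i(X_i)\Big]\le C\Big(\ell^2\max_i\|G_i\|_1^2+\ell\max_i\|G_i\|_2^2\Big).\tag{4.1}$$

We may assume that $\varepsilon_n\le1/e$ for all $n$. For real $t\ge1$, put $\varepsilon_t=\varepsilon_{\lceil t\rceil}$ and $\kappa_t=\kappa(\varepsilon_t)$. For $0<\eta<1$, set

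$$\ell_t=\lfloor\eta t/\kappa_t\rfloor,\qquad M(t)=\max_{0\le\ell\le\ell_t}\|S(\ell,t)\|_2,\qquad M^*(t)=\sup_{t/3\le t'\le6t}M(t').$$

Note that $\ell_t\to\infty$ and $\ell_t/t\to0$. Until $\eta$ is fixed below, constants do not depend on it, although the meaning of "large $t$" may.

The following bound is proved in Section A.2. If $t$ is large, $I$ consists of at most $\ell_t$ consecutive integers, and $t_i\in[t,t+2\ell_t]$ is nondecreasing in $i$, then

$$\Big\|\sum_{i\in I}[H_i(t_i)-H_i(t)]\Big\|_2\le C[t\varepsilon_t+\eta M^*(t)].\tag{4.2}$$

We show that each hypothesis of the theorem implies

$$M(t)=O(t\varepsilon_t),\tag{4.3}$$

and that (4.3) implies the conclusions.

### 4.1. *Proof of relation* (4.3) *in parts* (i) *and* (ii)

We first show that, for large $t$,

$$M(t)\le C[t\varepsilon_t+\eta M^*(t)].\tag{4.4}$$

Let $n=\lceil t\rceil$ and $1\le\ell\le\ell_t$. In part (ii), $\|\hat S_{n+\ell}-\hat S_n\|_2\le Ct\varepsilon_t$. Then (4.4) follows from stationarity and (4.2), with $I=\{n+1,\dots,n+\ell\}$ and $t_i=i$.

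In part (i), the hypothesis concerns only long sums, each with its own bandwidth. Let $U$ be the unitary shift operator of the process, so that $H_i(t)=U^{i-1}H_1(t)$. Put $D_L(z)=|1+z+\dots+z^{L-1}|$ for $|z|=1$. By the spectral theorem,

$$\|S(L,t)\|_2=\|D_L(U)H_1(t)\|_2,$$

and $0\le g\le g'$ implies $\|g(U)\zeta\|_2\le\|g'(U)\zeta\|_2$ for every square integrable $\zeta$. Since $D_\ell\le D_n+D_{n+\ell}$, we also have

$$D_\ell\le g_n+g_{n+\ell},\qquad\text{where }g_L=\min(D_\ell,D_L).$$

Write $H_1(t)=H_1(L)+[H_1(t)-H_1(L)]$. Use $g_L\le D_L$ on the first term and $g_L\le D_\ell$ on the second. Then

$$\|S(\ell,t)\|_2\le\sum_{L\in\{n,n+\ell\}}\Big[\|S_L\|_2+\|S(\ell,t)-S(\ell,L)\|_2\Big].$$

Here $\|S_L\|_2\le Ct\varepsilon_t$ by hypothesis, and the other terms are covered by (4.2) with $t_i=L$. So (4.4) holds in this case too.

Next, set $q(t)=M(t)/(t\varepsilon_t)$. By (4.4) and regular variation, for large $t$,

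$$q(t)\le C+C\eta\sup_{t/3\le t'\le6t}q(t').$$

Fix $\eta$ so that the coefficient of the supremum is at most $1/12$. Then $Q(T)=\sup_{1\le t\le T}q(t)$ satisfies $Q(T)\le C+Q(6T)/12$ for all $T\ge1$. By (4.1), $M(t)\le Ct$, and hence $Q(T)\le CT$. After $j$ iterations, the remainder $12^{-j}Q(6^jT)$ tends to $0$ as $j\to\infty$. Thus $Q$ is bounded, which is (4.3).

### 4.2. *Proof of relation* (4.3) *in part* (iii)

Choose

$$\varepsilon_n=N_n^{-(r+1)/(2r+1)}\ \text{ in case (a)},\qquad\varepsilon_n=(N_n\log N_n)^{-1/2}\ \text{ in case (b)}.\tag{4.5}$$

Then $\varepsilon_n\ge c/N_n$, the quantity $\kappa_t\varepsilon_t^2$ is of exact order $1/N_t$, and $\Psi(\varepsilon_n)$ has the order stated in part (iii). The hypothesis says that $\|S(\ell,t)\|_2^2\le C\ell b_t^{-d}$ for $\ell\le t$. Hence $M(t)^2\le Ct^2/(\kappa_tN_t)\le Ct^2\varepsilon_t^2$.

### 4.3. *Completion of the proof*

Splitting $\{1,\dots,n\}$ into $O(\kappa_n)$ blocks of length at most $\ell_n$, we obtain $\|S_n\|_2\le Cn\Psi(\varepsilon_n)$ from (4.3).

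By (4.2) and (4.3), $\|\hat S_{t+\ell}-\hat S_t\|_2\le Ct\varepsilon_t$ for large integers $t$ and $\ell\le\ell_t$. One passes from $\lfloor n/2\rfloor$ to $n$ in $O(\kappa_n)$ such steps, so

$$\|\hat S_n-\hat S_{\lfloor n/2\rfloor}\|_2\le Cn\Psi(\varepsilon_n).$$

The right-hand side is regularly varying with positive index. Summing over $n,\lfloor n/2\rfloor,\lfloor n/4\rfloor,\dots$ therefore gives $\|\hat S_n\|_2\le Cn\Psi(\varepsilon_n)$. □

## 5. Proof of Theorem 2.3

All the examples have the following form. Let $\xi=\{\xi_l(u)\}$ be a random field, stationary in the time index $l$, with mean $0$ and $|\xi_l(u)|\le1/2$. Given $\xi$, let the pairs $(X_l,Y_l)$ be independent with p.d.f.'s

$$\tfrac12f(u)\big[1+y\,\xi_l(u)I_B(u)\big],\qquad|y|\le1.$$

They may be generated from $\xi$ and an independent i.i.d. sequence. The process is admissible, $\mathscr E(Y_l^2|X_l,\xi)=1/3$, and

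$$\mathscr E[Y_lK_t(X_l)|\xi]=\frac{f_0}3\int_BK_t(u)\xi_l(u)\,du.\tag{5.1}$$

Put $\mu_n=\mathscr E(w_n|\xi)$ and $\hat\mu_n=\mathscr E(\hat w_n|\xi)$. Given $\xi$, the summands of $w_n$ and $\hat w_n$ are independent and bounded by $C/N_n$. The Lindeberg theorem, applied conditionally, gives

$$N_n^{1/2}(w_n-\mu_n)\to_dN(0,f_0^2s^2),\qquad N_n^{1/2}(\hat w_n-\hat\mu_n)\to_dN\Big(0,\frac{f_0^2s^2}{1+\theta d}\Big),\tag{5.2}$$

and the second moments of both sequences are bounded. Also, $f_n$ and $\hat f_n$ tend to $f_0$ in probability. It remains to choose $\xi$ so that one of $\mu_n,\hat\mu_n$ is small and the other is large.

Fix a smooth function $0\le\chi\le1$, supported by $[1/2,8]$ and equal to $1$ on $[1,4]$. The next lemma is proved in Section A.3.

**LEMMA 5.1.** *For $T\ge1$ and $\kappa\ge1$, there is a complex function $\varphi$ on $\mathbb R^d$ such that*

$$h(t):=\int K_t(u)\varphi(u)\,du=\chi(t/T)e^{-\mathrm i\kappa t/T}+\rho(t),\qquad t>0,$$

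*where the supremum of $|\rho|$ and the total variation of $\rho$ are at most $C/\kappa$. For the beta kernel, $|\varphi|\le C\kappa^r$, and $\varphi(u)=0$ unless $b_{8T}\le\|u-x\|\le b_{T/2}$. For the Gaussian kernel, $|\varphi|\le Ce^{C_1\kappa}$. The constants do not depend on $T$ or $\kappa$.*

### 5.1. *Construction of the field*

Let $n_j=2^j$, where $j$ ranges over all sufficiently large integers. Choose $\kappa_j$ within distance $1$ of $\kappa(\varepsilon_{n_j})$ for the beta kernel, and within distance $1$ of $\kappa(\varepsilon_{n_j})/(2C_1)$ for the Gaussian kernel. Let $\varphi_j,h_j,\rho_j$ be given by Lemma 5.1 with $T=n_j$ and $\kappa=\kappa_j$. Put $A_j=c_0\Psi(\varepsilon_{n_j})$, so that $A_j/\kappa_j\le C\varepsilon_{n_j}$.

For the beta kernel, $A_j|\varphi_j|\le Cc_0$ and the supports of the $\varphi_j$'s have bounded overlap. For the Gaussian kernel, $A_j|\varphi_j|\le Cc_0\varepsilon_{n_j}^{1/2}\log(1/\varepsilon_{n_j})$, which is summable. In both cases $\sum_jA_j|\varphi_j|\le1/2$ if $c_0$ is small.

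Let the $\Phi_j$'s be independent and uniform on $[0,2\pi)$, and define

$$\xi_l(u)=\sum_jA_j\operatorname{Re}\big[e^{\mathrm i(\Phi_j+\lambda_jl)}\varphi_j(u)\big].$$

The frequencies are $\lambda_j=\kappa_j/n_j$ in parts (i) and (iii), and $\lambda_j\in[1/(8n_j),1/(4n_j)]$ in part (ii). Each $\lambda_j$ can be varied in an interval, so we may take $2\pi$ and the $\lambda_j$'s to be rationally independent. The process is then a factor of the product of an ergodic rotation and an i.i.d. sequence, and hence is ergodic.

Replacing $B$ by $\mathbb R^d$ in (5.1) changes nothing for the beta kernel when $t\ge1$. For the Gaussian kernel, it causes an error $O(\exp(-t^{2\theta}/4))$. Thus

$$\mu_n=\frac{f_0}3\sum_jA_j\operatorname{Re}(e^{\mathrm i\Phi_j}a_{jn})+O(n^{-1}),\qquad a_{jn}=\frac{h_j(n)}n\sum_{l=1}^ne^{\mathrm i\lambda_jl}.\tag{5.3}$$

The same formula holds for $\hat\mu_n$, with $a_{jn}$ replaced by $\hat a_{jn}=n^{-1}\sum_{l=1}^ne^{\mathrm i\lambda_jl}h_j(l)$. All the $O$-terms in this section are bounded nonrandomly.

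We use two elementary bounds. If $0<|\lambda|\le1$, and the supremum and total variation of $g$ are at most $G$, summation by parts gives

$$\Big|\sum_{l=1}^ne^{\mathrm i\lambda l}g(l)\Big|\le CG\min(n,|\lambda|^{-1}).\tag{5.4}$$

Since the index of $\{\varepsilon_n\}$ lies in $(-1,0)$,

$$\sum_j\varepsilon_{n_j}\min(1,n_j/n)\le C\varepsilon_n.\tag{5.5}$$

In every case $\lambda_j\ge1/(8n_j)$. By (5.4) and (5.5), the terms $\rho_j$ contribute $O(\varepsilon_n)$ to both $\mu_n$ and $\hat\mu_n$. Let $a^0_{jn}$ and $\hat a^0_{jn}$ be the coefficients with $\rho_j$ omitted.

### 5.2. *Proof of parts* (i) *and* (ii)

In part (i), $a^0_{jn}=0$ unless $n/n_j\in[1/2,8]$, and then $|a^0_{jn}|\le C/\kappa_j$ by (5.4). Hence $\mu_n=O(\varepsilon_n)$. In $\hat a^0_{jn}$, on the other hand, the two oscillations cancel. For an index $j$ with $2n_j\le n\le4n_j$,

$$\hat a^0_{jn}=\frac1n\sum_{l=1}^n\chi(l/n_j)\ge\frac12.$$

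Therefore, up to $O(\varepsilon_n)$, $\hat\mu_n$ is a finite sum of independent sinusoids in the $\Phi_j$'s, one of which has amplitude at least $c\Psi(\varepsilon_n)$.

Since $\varepsilon_n=o(\Psi(\varepsilon_n))$, it follows that $\hat\sigma_n\ge[\operatorname{var}(\hat\mu_n)]^{1/2}\ge c\Psi(\varepsilon_n)$ for large $n$. Moreover, $\sup_zP(|\cos\Phi_j-z|\le\gamma)\le C\gamma^{1/2}$. Conditioning on the other phases, we find that $P(|\hat\mu_n|\le\gamma_n)\to0$ whenever $\gamma_n=o(\Psi(\varepsilon_n))$. Together with (5.2), these facts prove all the assertions of part (i).

In part (ii), $|\lambda_j-\kappa_j/n_j|\ge\kappa_j/(2n_j)$. By (5.4), $A_j|\hat a^0_{jn}|\le C\varepsilon_{n_j}\min(1,n_j/n)$, so $\hat\mu_n=O(\varepsilon_n)$ by (5.5). For $2n_j\le n\le4n_j$, we have $\lambda_jn\le1$, and hence $|a^0_{jn}|\ge\cos1$. The proof is completed as in part (i).

### 5.3. *Proof of part* (iii)

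Take the process of part (i), with $\varepsilon_n$ given by (4.5). Only the hypothesis of Theorem 2.2(iii) needs to be checked. Let $1\le\ell\le t$. The conditional variance of $S(\ell,t)$ given $\xi$ is at most $C\ell b_t^{-d}$. By (5.1), (5.4) and (5.5), its conditional mean has modulus at most

$$C+C\sum_jA_j|h_j(t)|\min(\ell,n_j/\kappa_j)\le C\kappa_t\varepsilon_t(\ell t/\kappa_t)^{1/2}+C\ell\varepsilon_\ell.$$

Here the first term on the right comes from the indices with $t/n_j\in[1/2,8]$, and the second from the $\rho_j$'s. Since $\kappa_t\varepsilon_t^2\le C/N_t$, $\varepsilon_\ell\le CN_\ell^{-1/2}$ and $b_\ell\ge b_t$, both terms are at most $C(\ell b_t^{-d})^{1/2}$. □

## 6. Proof of Theorem 2.4

We use the construction at the beginning of Section 5 with another field. For $j\ge1$, choose increasing integers $L_j$ so large that $n_j=4^jL_j$ satisfies

$$\delta_{n_j}+N_{n_j}^{-1/2}\le2^{-6j}.\tag{6.1}$$

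Let $\eta_{ji}$, $j\ge1$, $i\in\mathbb Z$, be independent and symmetric, with values in $\{-1,0,1\}$ and $P(\eta_{ji}\ne0)=2^{-j}/L_j$. Call $i$ a *start of level $j$* if $\eta_{ji}\ne0$ and $\eta_{ji'}=0$ for $0<|i'-i|<2L_j$. Each start $i$ opens an *episode*, in which

$$\zeta_{jl}=\eta_{ji}\quad\text{for }i<l\le i+L_j,\qquad\zeta_{jl}=-\eta_{ji}\quad\text{for }i+L_j<l\le i+2L_j.$$

Episodes of the same level are disjoint, and outside them we put $\zeta_{jl}=0$. Define

$$\xi_l(u)=\sum_{j\ge1}2^{-j-1}\zeta_{jl}\,I_{(\|u-x\|\le b_{n_j})}.$$

By (5.1), with $F(z)=\int_{\|u\|\le z}K(u)\,du$,

$$\mathscr E[Y_lK_t(X_l)|\xi]=\frac{f_0}3\sum_j2^{-j-1}\zeta_{jl}F\big((t/n_j)^\theta\big).\tag{6.2}$$

### 6.1. *The mixing property*

The variable $\zeta_{jl}$ depends only on the $\eta_{ji}$'s with $l-4L_j<i<l+2L_j$. If $6L_j\le k$, then $\{\zeta_{jl},l\le0\}$ and $\{\zeta_{jl},l\ge k\}$ are independent.

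For any other level, $\eta_{ji}=0$ for all $|i|\le4L_j$ with probability at least $1-9\cdot2^{-j}$. On that event, the two families coincide with fixed functions of $\{\eta_{ji},i<0\}$ and $\{\eta_{ji},i>0\}$, which are independent. Hence

$$\alpha(k)\le C\sum_{j:\,6L_j>k}2^{-j}\to0\qquad\text{as }k\to\infty.$$

### 6.2. *The two estimates*

A complete episode sums to $0$. Thus $\sum_{l=1}^n\zeta_{jl}$ is bounded by $2L_j$ in modulus, and it vanishes unless an episode straddles an endpoint of $\{1,\dots,n\}$. The latter event has probability at most $4\cdot2^{-j}$.

By (6.2), for each $J$, the levels $j\le J$ contribute a bounded amount to $n\mu_n$. The remaining levels contribute nothing, except with probability $4\cdot2^{-J}$. So $\mu_n=O_P(1/n)$, and (2.1) follows from (5.2).

For the kernels considered, $F'$ is continuous and positive on $(0,1)$. Therefore the derivative of $t\mapsto F((t/n_j)^\theta)$ is at least $c/n_j$ on $[n_j/4,3n_j/4]$. For $j\ge2$, an episode of level $j$ starting in $[n_j/4,n_j/2]$ consequently contributes to $\hat\mu_{n_j}$ a term of modulus at least

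$$c\,2^{-j}(L_j/n_j)^2=c\,2^{-5j}.$$

For large $j$, the interval $[n_j/4,n_j/2]$ contains at least $c4^j$ disjoint stretches of length $5L_j$. Each has a start in its middle fifth with probability at least $c2^{-j}$, independently of the others. Such an episode thus exists with probability tending to $1$.

The sign of the first such episode is symmetric, given all the $|\eta_{j'i}|$'s and all the other signs. Hence

$$\liminf_jP\big(|\hat\mu_{n_j}|\ge c2^{-5j}\big)\ge1/2.$$

Relations (5.2) and (6.1) now give the theorem. □

## APPENDIX

For radial $K$, let $k$ be the p.d.f. of $\theta^{-1}\log\|W\|$, where $W$ has p.d.f. $K$. With $z=-\mathrm i\tau/\theta$, we have $\mathscr Fk(\tau)=\mathscr E\|W\|^z$. For the beta and Gaussian kernels, respectively, this equals

$$\prod_{j=0}^{r-1}\frac{d+2j}{d+2j+z}\qquad\text{and}\qquad2^{z/2}\,\frac{\Gamma((d+z)/2)}{\Gamma(d/2)}.$$

In the Gaussian case, Stirling's formula gives $|\mathscr Fk|+|(\mathscr Fk)'|\le Ce^{-c|\tau|}$ and $|\mathscr Fk|\ge ce^{-C|\tau|}$. We also use the inequality

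$$\|g\|_1\le C\big(\|\mathscr Fg\|_2+\|(\mathscr Fg)'\|_2\big),\tag{A.0}$$

which follows from the Cauchy–Schwarz inequality and Plancherel's identity. The function $v$ is that of Section 3.2.

### A.1. A smoothing lemma

**LEMMA A.1.1.** *Under Assumptions* A.1(iii) *and* A.3, *for $0<\varepsilon\le1/e$ there is a smooth function $V$, supported by $[-1,1]$, such that*

$$\|V\|_1\le C,\qquad\|V'\|_1\le C\kappa(\varepsilon),\qquad\Big\|K-\int V(y)K^y\,dy\Big\|_1\le C\Psi(\varepsilon).$$

PROOF. In case (a), write $\kappa=\kappa(\varepsilon)$, and let $\chi_0$ be a smooth p.d.f. supported by $[-1/r,1/r]$. Set

$$V(y)=\sum_{j=1}^r(-1)^{j+1}\binom rj\frac\kappa j\,\chi_0\Big(\frac{\kappa y}j\Big).$$

The first two bounds are clear. Furthermore,

$$K-\int V(y)K^y\,dy=\int\kappa\chi_0(\kappa y)\sum_{j=0}^r(-1)^j\binom rjK^{jy}\,dy,$$

whose norm is at most $C\kappa^{-r}=C\Psi(\varepsilon)$.

In case (b), let $\kappa=C_0\log(1/\varepsilon)$ and $V_0(y)=\kappa v(\kappa y)e^{-\kappa y^2}$. Then $\mathscr FV_0(\tau)=\mathscr E[(\mathscr Fv)((\tau-Z)/\kappa)]$, where $Z$ is $N(0,2\kappa)$. Hence $1-\mathscr FV_0$ and its derivative are uniformly bounded, and they are $O(e^{-\kappa/16})$ for $|\tau|\le\kappa/2$. By (A.0), $\|k-V_0*k\|_1\le Ce^{-c\kappa}$.

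Obtain $V$ by multiplying $V_0$ by a fixed even smooth function which equals $1$ on $[-1/2,1/2]$ and is supported by $[-1,1]$. Then $\|V-V_0\|_1\le Ce^{-\kappa/4}$, $\|V\|_1\le C$ and $\|V'\|_1\le C\kappa$. In polar coordinates,

$$\Big\|K-\int V(y)K^y\,dy\Big\|_1=\|k-V*k\|_1.$$

This is at most $C\varepsilon$ if $C_0$ is large. □

### A.2. Proof of relation (4.2)

Take $V$ from Lemma A.1.1 with $\varepsilon=\varepsilon_t$, and set $H_i^*(z)=\int V(y)H_i(ze^y)\,dy$. The difference $H_i(z)-H_i^*(z)$ has the same form as $H_i(z)$, with $K$ replaced by $R=K-\int V(y)K^y\,dy$. This function is bounded by $C$, so both $\|R\|_1$ and $\|R\|_2^2$ are at most $C\Psi(\varepsilon_t)$.

Since $\ell_t\Psi(\varepsilon_t)\le t\varepsilon_t$, relation (4.1) shows that, for any $z_i\in[t,2t]$,

$$\Big\|\sum_{i\in I}[H_i(z_i)-H_i^*(z_i)]\Big\|_2^2\le C\big(t^2\varepsilon_t^2+t\varepsilon_tb_t^{-d}\big)\le Ct^2\varepsilon_t^2.\tag{A.2.1}$$

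The last step uses $\varepsilon_t\ge c/N_t$.

Next, the derivative of $H_i^*(z)$ is $-z^{-1}\int V'(y)H_i(ze^y)\,dy$. Therefore

$$\sum_{i\in I}[H_i^*(t_i)-H_i^*(t)]=-\int_t^{t+2\ell_t}\frac{dz}z\int V'(y)\sum_{i\in I:\,t_i>z}H_i(ze^y)\,dy.\tag{A.2.2}$$

Because $t_i$ is nondecreasing, the inner sum runs over at most $\ell_t$ consecutive integers. For large $t$, the point $t'=ze^y$ lies in $[t/3,6t]$, and $\ell_t\le C\ell_{t'}$ by regular variation. By stationarity, the inner sum thus has $L^2$ norm at most $CM^*(t)$.

The norm of (A.2.2) is consequently at most $C(\ell_t/t)\kappa_tM^*(t)\le C\eta M^*(t)$. Combining this with (A.2.1), applied with $z_i=t_i$ and with $z_i=t$, proves (4.2). □

### A.3. Proof of Lemma 5.1

We look for $\varphi$ of the form

$$\varphi(u)=\psi\big(-\theta^{-1}\log\|u-x\|-\log T\big),\qquad\varphi(x)=0.$$

Then $h(t)=(k*\psi)(\log(t/T))$. In the variable $y=\log(t/T)$, the desired main term is

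$$g(y)=\chi(e^y)\exp(-\mathrm i\kappa e^y).$$

For the beta kernel, $1/\mathscr Fk$ is a polynomial of degree $r$. Define $\psi$ by $\mathscr F\psi=\mathscr Fg/\mathscr Fk$. Then $\psi$ is a fixed linear combination of $g,g',\dots,g^{(r)}$. It vanishes outside the support of $g$, it is bounded by $C\kappa^r$, and $k*\psi=g$. The lemma holds with $\rho=0$.

For the Gaussian kernel, define $\psi$ by

$$\mathscr F\psi(\tau)=\mathscr Fg(\tau)\,(\mathscr Fv)\big(\tau/(16\kappa)\big)\big/\mathscr Fk(\tau).$$

This transform is supported by $|\tau|\le32\kappa$, so $|\psi|\le Ce^{C_1\kappa}$. The remainder $\rho_0=k*\psi-g$ is a Schwartz function whose transform vanishes for $|\tau|\le16\kappa$.

For $|\tau|\ge16\kappa$, consider the phase $\kappa e^y+\tau y$ on the support of $g$. Its first derivative has modulus at least $|\tau|/2$, and its higher derivatives have modulus at most $|\tau|/2$. Three integrations by parts show that $\mathscr Fg(\tau)$ and $(\mathscr Fg)'(\tau)$ are $O(|\tau|^{-3})$, uniformly in $\kappa$.

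Applying (A.0) to $\rho_0'$ now gives $\|\rho_0'\|_1\le C/\kappa$. This bounds both the total variation and the supremum of $\rho(t)=\rho_0(\log(t/T))$. □
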